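# A Globally Convergent Inexact Newton Method for Equations That Are Accretive in an Arbitrary Norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Solodov and Svaiter gave a Newton method whose iterates converge to a zero of any continuous monotone map of $\mathbb R^n$ that has one. We obtain the same conclusion for continuous maps that are accretive in some norm, which need not be known. The solution set may then be nonconvex. With exact Lipschitz Jacobians and an error bound near the limit, convergence is Q-quadratic and eventually takes one linear system per iteration. Our main result is a dimension-free complexity bound for a known norm and exact Lipschitz Jacobians. The residual falls below $\varepsilon$ after $O(\varepsilon^{-1/2}\log\log\varepsilon^{-1})$ evaluations and linear systems in every norm, and after $O(\varepsilon^{-q/(2q+1)}\log\log\varepsilon^{-1})$ in every $q$-uniformly convex norm. No deterministic method has a better exponent in high-dimensional $\ell_q$, $2\le q\le\infty$. In the maximum norm, a variant attains the optimal order $\varepsilon^{-1/2}$ without the double logarithm.

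**Key Words** nonlinear equations, accretive maps, Newton method, proximal point method, global convergence, oracle complexity.

## 1 INTRODUCTION

This paper is about the system

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and *accretive* in a norm $\|\cdot\|$, that is (see [10]),

$$\|x-y\|\le\|x-y+\lambda(F(x)-F(y))\|\quad\text{for all }x,y\in\mathbb R^n,\ \lambda>0.\tag{1.2}$$

The solution set $S$ is assumed to be nonempty. For the Euclidean norm, (1.2) is equivalent to monotonicity. In any norm it holds for $F=I-T$ with $T$ nonexpansive. The maximum norm therefore brings in the Bellman and Shapley equations of dynamic programming and stochastic games. Other applications are described in [8].

For monotone $F$, Solodov and Svaiter [18] globalize Newton's method by separation. A regularized Newton direction and a linesearch produce a hyperplane between the iterate and $S$, and the iterate is projected onto it. Their main theorem says that the whole sequence converges to a solution, with no regularity assumption. They also obtain order $1.5$ when the Jacobian is Lipschitz and nonsingular at the solution.

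Nonsingularity was later replaced by a local error bound [21, 22], and Newton-type methods have been analyzed under Hölderian error bounds [12]. Global complexity is also well understood for monotone maps with Lipschitz Jacobian. The method of [14] reaches residual $\varepsilon$ in $O(\varepsilon^{-1})$ iterations. The optimal order $\varepsilon^{-2/5}$ was recently attained in [20], and up to logarithms in [9, 19]. More smoothness permits faster rates [1].

Three obstacles stand between this theory and (1.2).

- Separating hyperplanes need not exist. The map $F(x)=(0,\,x_2-\sin x_1)$ is accretive in the maximum norm, and $S$ is the sine curve. The point $(0,1/2)$ is not a solution, but lies in the convex hull of $S$. Since $S$ is not convex, $F$ is not monotone in any inner product.
- The accelerated rates of [9, 20] rest on potential functions built from the inner product.
- The exponent $2/5$ is unattainable in general, as Theorem 3.3 will show.

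Some results are known in normed spaces. For $F=I-T$, the Halpern iteration needs $O(\varepsilon^{-1})$ evaluations [6, 17]. Regularized Newton–Kantorovich iterations for smooth accretive maps have been studied as a tool for ill-posed problems [5]. We know of no earlier determination of the second-order complexity exponent for accretive equations outside inner product spaces.

We give one algorithm with the following properties. Its whole sequence converges to a solution whenever $F$ is continuous and accretive in some, possibly unknown, norm (Theorem 2.1). With exact Lipschitz Jacobians and a local error bound, the convergence is quadratic (Theorem 2.2). Now suppose that the norm is known, that exact $H$-Lipschitz Jacobians are used, and that $D$ bounds both the initial distance to $S$ and the initial radius of the method. Then the leading term of the cost is

$$(HD^2/\varepsilon)^{q/(2q+1)}\log\log(HD^2/\varepsilon)$$

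for a $q$-uniformly convex norm. Every norm qualifies with $q=\infty$ and exponent $1/2$ (Theorem 3.1). The algorithm does not use $H$, $D$ or $q$. The double logarithm can be removed in the maximum norm (Theorem 3.2). The exponent is optimal for deterministic methods in high-dimensional $\ell_q$, $2\le q\le\infty$ (Theorem 3.3).

In the Euclidean case we recover the known exponent $2/5$; the new complexity results concern the other norms. Unlike in [18], an iteration far from the solution may require many linear systems, and the distance to a solution decreases only up to summable errors.

Several ingredients are borrowed. The outer loop is the proximal point method with Rockafellar's summable error rule [16]. Its subproblems are solved by implicit Euler steps, as in pseudo-transient continuation [11], with an explicit safeguard in the spirit of [7]. The local analysis follows [13]. Charging Newton steps to the errors of an extrapolated predictor is an idea of [9, 20]. We control these errors through a quantitative form of the strong nonexpansiveness of resolvents [4]. The main new argument is Lemma 3.3, which turns this control into a bound on the size of a step-bisection tree.

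## 2 THE ALGORITHM AND ITS CONVERGENCE

The algorithm measures vectors in a norm $|\cdot|$ chosen by the user. At a point $x$ it uses a matrix $G(x)$ with no negative real eigenvalue. Any positive semidefinite matrix qualifies. By Lemma 2.1, so does the Jacobian $\nabla F(x)$ when it exists.

Each iteration approximately solves an equation of the form

$$\Phi(y):=F(y)+\mu(y-x)=0,\qquad \mu>0.\tag{2.1}$$

A single Newton step is tried first. If it is not accurate enough, we follow the flow $\dot y=-\Phi(y)$ over time intervals of length $3/\mu$. Each interval is first attempted as one implicit Euler step, and is bisected wherever Newton's method fails to compute that step quickly.

**Procedure 2.1 (Sweep)** *Given $y$ with $V:=|\Phi(y)|>0$, define*

$$\eta_i=\frac{V}{16\,i^2},\qquad K_i=2+\lceil\log_2(4+\log_2 i)\rceil\qquad(i\ge1).$$

*Set $i:=1$, execute* Advance$(3/\mu)$, *and return the final $y$. All calls share the variables $y$ and $i$. The routine* Advance$(\lambda)$ *consists of the following steps.*

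**Attempt.** *Let $\Psi(p)=p-y+\lambda\Phi(p)$ and $p_0=y-\lambda\Phi(y)$. Compute $p_1,\dots,p_{K_i}$ such that*

$$\big|\Psi(p_t)+\big((1+\lambda\mu)I+\lambda G(p_t)\big)(p_{t+1}-p_t)\big|\le\lambda\eta_i/4.$$

**Acceptance.** *As soon as some $p_t$ satisfies $|\Psi(p_t)|\le\lambda\eta_i$, set $y:=p_t$ and $i:=i+1$, and end the call.*

**Bisection.** *If no $p_t$ does, reject the attempt and execute* Advance$(\lambda/2)$ *twice in succession.*

A sweep need not terminate if $F$ is only continuous. The following process is therefore run alongside the sweeps.

**Procedure 2.2 (Safeguard)** *Start with $z:=x$, $\tau:=1/\mu$ and $s:=1$. One trial computes $z'=z-\tau\Phi(z)$. If $|\Phi(z')-\Phi(z)|\le|\Phi(x)|/s$, it sets $z:=z'$ and $s:=s+\mu\tau$. Otherwise it halves $\tau$.*

**Algorithm 2.1** *Choose $x^0\in\mathbb R^n$ and $r>0$. Set $R_0:=r$ and $k:=0$.*

**Regularization step.** *Stop if $F(x^k)=0$. Otherwise let*

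$$\mu_k=\frac{|F(x^k)|}{R_k},\qquad\delta_k=\frac{r}{2(k+1)^2},\qquad\Phi_k(y)=F(y)+\mu_k(y-x^k).$$

*Call $y$ admissible if $|\Phi_k(y)|\le\mu_k\delta_k$.*

**Inexact Newton step.** *Find $d^k$ such that*

$$F(x^k)+(G(x^k)+\mu_kI)d^k=e^k,\qquad |e^k|\le\mu_k|d^k|/(k+2).\tag{2.2}$$

*If $x^k+d^k$ is admissible, take it as $x^{k+1}$ and skip the next step.*

**Continuation step.** *Perform successive sweeps for $\Phi_k$, the first from $x^k$ and each later one from the preceding output. After every evaluation of $F$ in a sweep, make one trial of the safeguard for $\Phi_k$. Let $x^{k+1}$ be the first admissible point among the outputs of the sweeps and the points $z$ of the safeguard.*

**Radius step.** *Set $R_{k+1}=R_k$ if $|F(x^{k+1})|\le|F(x^k)|/2$, and $R_{k+1}=2R_k$ otherwise. Increase $k$ by one and repeat.*

The analysis begins with some standard consequences of accretivity.

**Lemma 2.1** *Let $F$ be continuous and satisfy (1.2), and let $\Phi$ be as in (2.1). For all $y,y'$ and $\lambda>0$,*

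$$\mu\|y-y'\|\le\|\Phi(y)-\Phi(y')\|,\tag{2.3}$$

$$(1+\lambda\mu)\|y-y'\|\le\|y-y'+\lambda(\Phi(y)-\Phi(y'))\|.\tag{2.4}$$

*The maps $\Phi$ and $I+\lambda\Phi$ are bijections of $\mathbb R^n$. Wherever $F$ is differentiable, $\|(\nabla F+\mu I)^{-1}\|\le1/\mu$.*

**Proof.** The two inequalities are (1.2) with parameters $1/\mu$ and $\lambda/(1+\lambda\mu)$. They show that both maps are injective and have closed range. The ranges are open by invariance of domain, so they equal $\mathbb R^n$. The last claim follows by differentiating in (2.3). ∎

Rescaling a norm does not affect (1.2). We may therefore assume that

$$\|\cdot\|\le|\cdot|\le\Gamma\|\cdot\|$$

for some $\Gamma\ge1$. Distances and balls refer to $\|\cdot\|$, and we put

$$D=\max\{\operatorname{dist}(x^0,S),\,r\}.$$

**Theorem 2.1** *Let $F$ be continuous and accretive in some norm $\|\cdot\|$, and let $S\neq\emptyset$. Then every iteration of Algorithm 2.1 is finite, $R_k\le20\Gamma D$, and*

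$$\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|+\delta_k\quad\text{for all }\bar x\in S.\tag{2.5}$$

*Either the algorithm stops at a solution, or the whole sequence $\{x^k\}$ converges to a solution and $|F(x^{k+1})|\le|F(x^k)|/2$ for all large $k$.*

**Proof.** To see that an iteration is finite, it suffices to show that the safeguard, if run indefinitely, converges to the zero $y^*$ of $\Phi=\Phi_k$. Write $\mu=\mu_k$ and $R=R_k$, so that $|\Phi(x^k)|=\mu R$. By (2.4), a successful trial satisfies

$$(1+\tau\mu)\|z'-y^*\|\le\|z'-y^*+\tau\Phi(z')\|\le\|z-y^*\|+\tau\mu R/s.\tag{2.6}$$

Initially $\|z-y^*\|\le R$ by (2.3), and (2.6) preserves this bound. Hence all trial points lie in a compact set, on which $\Phi$ is bounded and uniformly continuous.

If $s$ stayed bounded, every trial with small enough $\tau$ would succeed. Then $\tau$ would eventually be constant and $s$ would grow without bound. So $s\to\infty$, which means that $\sum\tau\mu=\infty$ over the successful trials.

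Fix $s_0\ge1$. Once $s\ge s_0$, (2.6) shows that each success divides the positive part of $\|z-y^*\|-R/s_0$ by at least $1+\tau\mu$. Thus $\limsup\|z-y^*\|\le R/s_0$. As $s_0$ is arbitrary, $z\to y^*$.

Next let $\bar x\in S$. Then $\Phi_k(\bar x)=\mu_k(\bar x-x^k)$, so (2.3) and admissibility give

$$\mu_k\|x^{k+1}-\bar x\|\le\|\Phi_k(x^{k+1})-\Phi_k(\bar x)\|\le\mu_k\delta_k+\mu_k\|x^k-\bar x\|.$$

This is (2.5). Since $\sum\delta_k\le r$, all iterates are within $2D$ of a solution nearest to $x^0$. Therefore

$$|F(x^{k+1})|\le\mu_k\big(\delta_k+|x^{k+1}-x^k|\big)\le\frac{5\Gamma D}{R_k}\,|F(x^k)|.$$

The radius can thus be doubled only while $R_k<10\Gamma D$. It follows that $R_k\le20\Gamma D$, and that all but finitely many iterations halve the residual.

An infinite sequence consequently has an accumulation point $x^*\in S$. By (2.5),

$$\|x^l-x^*\|\le\|x^k-x^*\|+\sum_{j\ge k}\delta_j\qquad(l\ge k).$$

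Letting $k\to\infty$ along a subsequence converging to $x^*$ proves that $x^l\to x^*$. ∎

**Remark.** The Euclidean inequality $\|x^{k+1}-\bar x\|_2^2\le\|x^k-\bar x\|_2^2-\|x^{k+1}-x^k\|_2^2$ of [18] cannot be retained on this class. It is affine in $\bar x$, so it extends from $S$ to the convex hull of $S$. It then forces $x^{k+1}=x^k$ whenever $x^k$ lies in that hull. In the example of Section 1, a method obeying it could never leave $(0,1/2)$.

The local rate holds under an error bound, which is weaker than nonsingularity of the Jacobian.

**Theorem 2.2** *In the setting of Theorem 2.1, let $\{x^k\}$ be infinite with limit $x^*$. Suppose that near $x^*$ the map $F$ has a Lipschitz Jacobian, $G=\nabla F$, and $\operatorname{dist}(x,S)\le\theta\|F(x)\|$ for some $\theta>0$. Then $x^{k+1}=x^k+d^k$ for all large $k$, and $x^k\to x^*$ Q-quadratically.*

**Proof.** Write $f_k=\|F(x^k)\|$ and $A_k=\nabla F(x^k)+\mu_kI$. By Theorem 2.1, $f_k=O(2^{-k})$, and $\mu_k/f_k$ lies between two positive constants. Let $\hat x^k$ be a point of $S$ nearest to $x^k$. Then $\|\hat x^k-x^k\|=O(f_k)$, and

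$$-F(x^k)=\nabla F(x^k)(\hat x^k-x^k)+O(f_k^2).$$

Substitution in (2.2) gives

$$d^k=(I-\mu_kA_k^{-1})(\hat x^k-x^k)+A_k^{-1}\big(e^k+O(f_k^2)\big).$$

As $\|A_k^{-1}\|\le1/\mu_k$, we get $\|d^k\|\le O(f_k)+\Gamma\|d^k\|/(k+2)$. Hence $\|d^k\|=O(f_k)$, and

$$\Phi_k(x^k+d^k)=e^k+O(\|d^k\|^2)=O(f_k^2)=o(\mu_k\delta_k).$$

So $x^k+d^k$ is admissible for large $k$, and $f_{k+1}\le O(f_k^2)+\mu_k\|d^k\|=O(f_k^2)$. Finally,

$$\|x^{k+1}-x^*\|\le\sum_{j>k}\|d^j\|=O(f_{k+1})=O(f_k^2)=O(\|x^k-x^*\|^2).\qquad∎$$

## 3 THE COMPLEXITY OF THE ALGORITHM

From now on the algorithm uses the norm in which $F$ is accretive, so $|\cdot|=\|\cdot\|$ and $\Gamma=1$. The *cost* of a computation is its number of evaluations of $F$. This also bounds the number of Jacobians and of linear systems. The letter $C$ denotes absolute constants.

For $2\le q<\infty$ and $\kappa\ge1$, the norm is *$q$-uniformly convex with constant $\kappa$* if

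$$\Big\|\frac{u+w}2\Big\|^q+\Big\|\frac{u-w}{2\kappa}\Big\|^q\le\frac{\|u\|^q+\|w\|^q}2\quad\text{for all }u,w.\tag{3.1}$$

The $\ell_q$ norm satisfies (3.1) with $\kappa=1$. For $1<p\le2$, the $\ell_p$ norm satisfies it with $q=2$ and $\kappa=(p-1)^{-1/2}$ (see [3] for both facts). By convention, every norm is $\infty$-uniformly convex with $\kappa=1$. We fix a valid pair $(q,\kappa)$ and set

$$\alpha=\frac1{2+1/q}\in\Big[\frac25,\frac12\Big].$$

The next three lemmas concern one sweep started at $y_0$. Let $y_i$ be the $i$th accepted point, $\lambda_i$ its step length, and $v_i=\Phi(y_i)$. Thus $V=\|v_0\|$ and $\sum_{i\ge1}\eta_i\le V/8$. Define

$$s_i=\|v_i-v_{i-1}\|+2\eta_i .$$

**Lemma 3.1** *After any number $m$ of accepted steps,*

$$\|v_m\|\le\frac{V}{1+\mu(\lambda_1+\dots+\lambda_m)}+\frac V4,\qquad\|(s_1,\dots,s_m)\|_{\ell_q}\le3\kappa V.\tag{3.2}$$

**Proof.** Put $u_i=(y_{i-1}-y_i)/\lambda_i$ and $w_i=u_i+v_{i-1}-v_i$. The acceptance test says that

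$$\|u_i-v_i\|=\|w_i-v_{i-1}\|\le\eta_i.$$

Applying (2.4) to $y_{i-1},y_i$ with the parameters $\lambda_i$ and $\lambda_i/2$, we obtain

$$(1+\lambda_i\mu)\|u_i\|\le\|w_i\|,\qquad\|u_i\|\le\|(u_i+w_i)/2\|.\tag{3.3}$$

The first inequality gives $\|v_i\|\le\|v_{i-1}\|/(1+\lambda_i\mu)+2\eta_i$. Iterating it proves the first part of (3.2). In particular $\|v_i\|\le5V/4$, which proves the second part when $q=\infty$.

Let $q<\infty$. By (3.1) and the second inequality in (3.3),

$$\Big\|\frac{v_i-v_{i-1}}{2\kappa}\Big\|^q\le\|w_i\|^q-\|u_i\|^q.$$

Set $a_i=\|v_i\|+2\sum_{j>i}\eta_j$ and $c_i=\eta_i+2\sum_{j>i}\eta_j$. Then $\|w_i\|+c_i\le a_{i-1}$ and $\|u_i\|+c_i\ge a_i$. Since $\|u_i\|\le\|w_i\|$ and $t\mapsto t^q$ is convex,

$$\|w_i\|^q-\|u_i\|^q\le(\|w_i\|+c_i)^q-(\|u_i\|+c_i)^q\le a_{i-1}^q-a_i^q.$$

Summation shows that the sequence $\|v_i-v_{i-1}\|$ has $\ell_q$ norm at most $2\kappa a_0\le5\kappa V/2$. The terms $2\eta_i$ add at most $V/4$. ∎

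Smoothness enters through the following assumption, with $H>0$:

$$G=\nabla F\ \text{ and }\ \|\nabla F(p)-\nabla F(p')\|\le H\|p-p'\|\ \text{ on the ball of radius }15V/\mu\text{ about }y_0.\tag{3.4}$$

Matrix norms are those induced by $\|\cdot\|$.

**Lemma 3.2** *Assume (3.4), and consider an attempt with length $\lambda$ and counter $i$. Let $p^*$ be the zero of $\Psi$, and put $b=\|p_0-p^*\|+\lambda\eta_i$. Then $b\le3\lambda V$, and the attempt is accepted if $\lambda Hb\le1/2$.*

**Proof.** By (2.4), $\|p^*-y_{i-1}\|\le\|\Psi(y_{i-1})\|=\lambda\|v_{i-1}\|$. Hence

$$b\le2\lambda\|v_{i-1}\|+\lambda\eta_i\le3\lambda V.$$

By (2.3) and (3.2), $\|y_{i-1}-y_0\|\le9V/(4\mu)$. Since $\lambda\le3/\mu$, the ball of radius $b$ about $p^*$ lies within the ball in (3.4). There $\nabla\Psi$ is $\lambda H$-Lipschitz and $\|(\nabla\Psi)^{-1}\|\le1$.

Let $\xi=\lambda\eta_i$ and $E_t=\|p_t-p^*\|$, and suppose that $\lambda Hb\le1/2$. Whenever $E_t\le b$, Taylor's formula gives

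$$E_{t+1}\le\frac{\lambda H}2E_t^2+\frac\xi4\le\max\Big\{\frac{E_t^2}{2b},\frac\xi2\Big\}.$$

By induction, $E_t\le\max\{2b\,2^{-2^t},\xi/2\}\le b$.

We have $b\le48i^2\xi$, and $2^{2^t}\ge256i^2$ for $t\ge K_i-1$. So, unless a point was accepted earlier, the last two Newton iterates are within $\xi/2$ of $p^*$. The last step then has length at most $\xi$, and

$$\|\Psi(p_{K_i})\|\le\xi/4+\lambda H\xi^2/2\le\xi.\qquad∎$$

Lemma 3.1 concerns accepted steps only, while the cost is driven by rejections. We link the two by showing that a rejection forces a large $s_i$ among the accepted steps that replace it.

**Lemma 3.3** *Assume (3.4), and let $Q=HV/\mu^2$. The sweep terminates at a point $y$ with $\|\Phi(y)\|\le V/2$. Its cost is at most*

$$C\big(1+(\kappa Q)^\alpha\big)\log\log(16+\kappa Q).$$

**Proof.** The attempts form a binary tree. Accepted attempts are leaves, rejected attempts have two children, and the length at depth $j$ is $\lambda=3\cdot2^{-j}/\mu$. By Lemma 3.2, every attempt with $6\lambda^2HV\le1$ is accepted, so the tree is finite. The accepted lengths add up to $3/\mu$, and (3.2) gives $\|\Phi(y)\|\le V/2$.

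Call a rejected attempt *minimal* if both its children are accepted. Consider a minimal rejection with depth $j$, length $\lambda$ and counter $i$, and let $\Psi,p_0,p^*,b$ refer to it. Its children are the accepted steps $i$ and $i+1$, so

$$y_{i+1}=y_{i-1}-\tfrac\lambda2(v_i+v_{i+1}-e),\qquad\|e\|\le\eta_i+\eta_{i+1}.$$

It follows that

$$\Psi(y_{i+1})=\tfrac\lambda2(v_{i+1}-v_i+e),\qquad y_{i+1}-p_0=\tfrac\lambda2\big(2(v_{i-1}-v_i)+(v_i-v_{i+1})+e\big).$$

Since $\|y_{i+1}-p^*\|\le\|\Psi(y_{i+1})\|$, we obtain

$$b\le\|\Psi(y_{i+1})\|+\|y_{i+1}-p_0\|+\lambda\eta_i\le\lambda(s_i+s_{i+1}).$$

The attempt was rejected, so $\lambda Hb>1/2$. Therefore

$$\max\{s_i,s_{i+1}\}>\frac1{4H\lambda^2}=\frac{4^jV}{36Q}.\tag{3.5}$$

Let $B=108\kappa Q$, and let $j_0$ be the least nonnegative integer with $2^{j_0}\ge B^\alpha$. There are fewer than $2^{j_0}$ attempts of depth less than $j_0$. We claim that there are at most $2^{j_0}$ rejections of depth at least $j_0$. Each of them has a minimal rejection among its descendants, counting itself.

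If $q=\infty$, then (3.2) and (3.5) give $4^j<B\le4^{j_0}$ for every minimal rejection. In this case there are no rejections of depth at least $j_0$.

Let $q<\infty$, and let $j_1,j_2,\dots$ be the depths of those minimal rejections that have depth at least $j_0$. Distinct minimal rejections have disjoint pairs of children. Thus (3.2) and (3.5) give $\sum_{l\ge1}4^{qj_l}\le B^q$. A node of depth $j_l$ has $j_l-j_0+1$ ancestors of depth at least $j_0$, counting itself. The number of rejections in question is therefore at most

$$\sum_{l\ge1}(j_l-j_0+1)\le\sum_{l\ge1}4^{q(j_l-j_0)}\le B^q\,2^{-2qj_0}\le2^{j_0},$$

where we used $B^q\le2^{(2q+1)j_0}$. This proves the claim.

The tree thus has at most $2^{j_0+2}+1\le C(1+(\kappa Q)^\alpha)$ nodes. The counter $i$ obeys the same bound, so each attempt costs at most $K_i+1\le C\log\log(16+\kappa Q)$. ∎

We can now prove the main result.

**Theorem 3.1** *Let $F$ be continuous and accretive in a norm that is $q$-uniformly convex with constant $\kappa$, where $2\le q\le\infty$, and let $S\ne\emptyset$. Run Algorithm 2.1 with this norm. Suppose that, on the ball of radius $400D$ about $x^0$, the map $F$ has an $H$-Lipschitz Jacobian and $G=\nabla F$. For $0<\varepsilon<\|F(x^0)\|$, an iterate with $\|F(x^k)\|\le\varepsilon$ is found at cost at most*

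$$C\left[\Big(\frac{\kappa HD^2}{\varepsilon}\Big)^{\alpha}+\Lambda^2\right]\log\log\Big(16+\frac{\kappa HD^2}\varepsilon\Big),\qquad\Lambda=\log\Big(2+\frac{D\|F(x^0)\|}{r\varepsilon}\Big).\tag{3.6}$$

**Proof.** Let $m$ be the first index with $\|F(x^m)\|\le\varepsilon$, which exists by Theorem 2.1. For $k<m$ put

$$Q_k=\frac{H\|F(x^k)\|}{\mu_k^2}=\frac{HR_k^2}{\|F(x^k)\|}\le\frac{400HD^2}\varepsilon.$$

By (2.3), $\mu_k\|x^{k+1}-x^k\|\le\mu_k\delta_k+\|F(x^k)\|$. Since $2\delta_k\le R_k$, this gives

$$\|F(x^{k+1})\|\le2\mu_k\delta_k+\|F(x^k)\|\le2\|F(x^k)\|.$$

Each iteration either halves the residual or doubles the radius. In both cases $Q_{k+1}\ge2Q_k$, for $k+1<m$. Consequently $m\le1+\log_2(Q_{m-1}/Q_0)\le C\Lambda$, and

$$\sum_{k<m}Q_k^\alpha\le C(HD^2/\varepsilon)^\alpha.\tag{3.7}$$

Consider a sweep in iteration $k$ that starts with $V\le\|F(x^k)\|$. By (2.3), its starting point is within $2R_k$ of $x^k$. The ball in (3.4) then lies within $17R_k+3D\le400D$ of $x^0$, so Lemma 3.3 applies.

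By induction, the sweep numbered $j=0,1,\dots$ starts with $V\le2^{-j}\|F(x^k)\|$ and has $Q\le2^{-j}Q_k$. An admissible point is reached after at most $\lceil\log_2(R_k/\delta_k)\rceil\le C\Lambda$ sweeps. The safeguard at most doubles the cost. Iteration $k$ therefore costs at most

$$C\big((\kappa Q_k)^\alpha+\Lambda\big)\log\log(16+\kappa Q_k).$$

Summing over $k<m$ and using (3.7) proves (3.6). ∎

The double logarithm is the price of keeping the errors $\eta_i$ summable. In the maximum norm, a projection onto a box prevents errors from accumulating at all. The reason is the intersection property of intervals that also underlies the extension of nonexpansive maps in [2].

**Procedure 3.1 (Clipped sweep)** *Given $y_0$ with $V=\|\Phi(y_0)\|_\infty>0$, do the following for $j=0,1,\dots$, starting from $y_0$ each time. Set $\lambda=2^{-j}/\mu$, $M=7\cdot2^j$ and $\rho_i=\lambda V(1+\lambda\mu)^{-i}$. For $i=0,\dots,M$, compute*

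$$p_i=y_i-\lambda\big((1+\lambda\mu)I+\lambda G(y_i)\big)^{-1}\Phi(y_i),$$

*and let $y_{i+1}$ be the coordinatewise projection of $p_i$ onto $\{y:\|y-y_i\|_\infty\le\rho_i\}$. If $\|\Phi(p_M)\|_\infty\le V/2$, return $p_M$.*

**Theorem 3.2** *Let the norm be the maximum norm, and use clipped sweeps in Algorithm 2.1. Then Theorems 2.1 and 2.2 remain valid. Under the assumptions of Theorem 3.1, the cost of reaching residual $\varepsilon$ is at most*

$$C\big[(HD^2/\varepsilon)^{1/2}+\Lambda^2\big].$$

**Proof.** The proofs of Theorems 2.1 and 2.2 use no property of the sweeps. For the cost, we show that under (3.4) a pass with $\lambda^2HV\le1/16$ succeeds. A clipped sweep then costs at most $C(1+Q^{1/2})$. The proof of Theorem 3.1 applies with this bound in place of Lemma 3.3.

Let $J=(I+\lambda\Phi)^{-1}$ and $\xi=\lambda V/8$. By (2.4), $J$ is Lipschitz with constant $1/(1+\lambda\mu)$. We prove by induction that

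$$\|Jy_i-y_i\|\le\rho_i+\xi.\tag{3.8}$$

For $i=0$ this follows from $\|Jy_0-y_0\|\le\lambda V$. Note that $\|y_i-y_0\|\le\sum_l\rho_l\le2V/\mu$, so all points used below lie in the ball in (3.4).

Assume (3.8) for some $i$. The point $p_i$ is the Newton iterate from $y_i$ for the equation $p-y_i+\lambda\Phi(p)=0$, whose solution is $Jy_i$. Thus

$$\|p_i-Jy_i\|\le\tfrac{\lambda H}2(9\lambda V/8)^2\le\xi.$$

Fix a coordinate. Let $I_1$ be the interval of radius $\rho_i$ about that coordinate of $y_i$, and $I_2$ the interval of radius $\xi$ about that coordinate of $Jy_i$. By (3.8) they intersect, so projection onto $I_1$ maps $I_2$ into itself. Hence $\|y_{i+1}-Jy_i\|\le\xi$, and

$$\|Jy_{i+1}-y_{i+1}\|\le\|Jy_{i+1}-Jy_i\|+\xi\le\rho_{i+1}+\xi.$$

This completes the induction.

Since $(1+\lambda\mu)^M\ge1+M\lambda\mu=8$, we have $\rho_M\le\xi$, and so $\|p_M-y_M\|\le3\xi$. Taylor's formula now gives

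$$\lambda\|\Phi(p_M)\|\le3\xi+\tfrac{\lambda H}2(3\xi)^2\le4\xi=\lambda V/2.\qquad∎$$

**Remark.** Consider the entropy-regularized Bellman map

$$T_i(x)=\sigma\log\sum_a\exp\big((c_{ia}+\langle \pi_{ia},x\rangle)/\sigma\big),\qquad\|\pi_{ia}\|_1\le1,\quad\sigma>0.$$

It is nonexpansive in the maximum norm. Its second derivatives are covariances divided by $\sigma$, so one may take $H=1/\sigma$. If $T$ has a fixed point, Theorem 3.2 applies to $F=I-T$ with leading term $D/\sqrt{\sigma\varepsilon}$. No discount factor or mixing condition is needed.

It remains to show that the exponent $\alpha$ is sharp. For $q=2$ this is known [9]. The proof combines a smoothed shift map with the resisting oracle technique of [15]. Since $\ell_q$ lacks rotations when $q\ne2$, we hide the shift in disjoint blocks of coordinates.

**Theorem 3.3** *Let $2\le q\le\infty$, $H,D>0$, $N\ge1$ and $n=N(N+1)$. Consider any deterministic method that chooses points of $\mathbb R^n$ using the values of $F$ and $\nabla F$ at its earlier points. There is a map $F$, accretive and with $H$-Lipschitz Jacobian in the $\ell_q$ norm, such that $\operatorname{dist}(0,S)\le D$, $\|F(0)\|_q\le HD^2$, and the first $N$ points $z^1,\dots,z^N$ of the method satisfy*

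$$\|F(z^t)\|_q\ge\frac{HD^2}{8N^{2+1/q}}.$$

**Proof.** Put $h=D/(4N^{1+1/q})$ and $c=4Nh$. Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(t)=\min\{1,\max\{0,t/h-1\}\}.$$

Then $\varphi$ vanishes on $(-\infty,h]$ and is $1$-Lipschitz, $\varphi'$ is $1/h$-Lipschitz, and $t-2h\le\varphi(t)\le\max\{t,0\}$.

Split the coordinates into $N$ blocks of size $N+1$. When the method announces $z^t$, choose a vector $f_t$ of dual norm one, supported on block $t$, with

$$\langle f_t,z^1\rangle=\dots=\langle f_t,z^t\rangle=0.$$

This is possible because $t\le N$. Choose $u_t$ supported on the same block with $\|u_t\|_q=\langle f_t,u_t\rangle=1$. Answer with the value and the Jacobian at $z^t$ of

$$F_t(x)=Hh\Big(x-cu_1-\sum_{j<t}\varphi(\langle f_j,x\rangle)u_{j+1}\Big).$$

Let $F=F_N$. Since $\langle f_j,z^t\rangle=0$ for $j\ge t$, the maps $F$ and $F_t$ coincide near $z^t$. All answers are therefore correct for $F$.

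Define $Px=(\langle f_j,x\rangle)_{j\le N}$, $U\zeta=\sum_j\zeta_ju_j$, and

$$T(\zeta)=(c,\varphi(\zeta_1),\dots,\varphi(\zeta_{N-1})).$$

Then $F(x)=Hh(x-UT(Px))$. Because the blocks are disjoint, $U$ is an $\ell_q$ isometry, $\|P\|\le1$ and $PU=I$. The map $T$ is nonexpansive, and its Jacobian is $1/h$-Lipschitz. Hence $F$ is accretive and has an $H$-Lipschitz Jacobian. Also $\|F(0)\|_q=4NHh^2\le HD^2$.

The recursion $\zeta_1^*=c$, $\zeta^*_{j+1}=\varphi(\zeta^*_j)$ gives a fixed point of $T$ with entries in $[0,c]$. Thus $U\zeta^*\in S$ and $\|U\zeta^*\|_q\le cN^{1/q}=D$.

Finally, let $\zeta=Pz^t$ and $e=\zeta-T(\zeta)$. We have $\zeta_1=c+e_1$, $\zeta_{j+1}\ge\zeta_j-2h+e_{j+1}$ and $\zeta_N=0$. Adding these relations gives $\sum_je_j\le-2Nh$, and Hölder's inequality yields $\|e\|_q\ge2hN^{1/q}$. Therefore

$$\|F(z^t)\|_q\ge\|PF(z^t)\|_q=Hh\|e\|_q\ge2Hh^2N^{1/q}=\frac{HD^2}{8N^{2+1/q}}.\qquad∎$$

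**Remark.** On the class in Theorem 3.3, take $x^0=0$ and $r=D$. Then $\Lambda\le\log(2+HD^2/\varepsilon)$, so the term $\Lambda^2$ is absorbed by the leading term. Among deterministic bounds that do not depend on the dimension, (3.6) is thus optimal on this class up to the double logarithm. For $q=\infty$, Theorem 3.2 is optimal up to an absolute constant.

## 4 CONCLUDING REMARKS

Convergence of the whole sequence without regularity, proved in [18] for monotone equations, extends to solvable continuous equations that are accretive in any norm. For a known norm and Lipschitz Jacobians, the convexity of the norm governs the complexity. In $\ell_q$, the optimal deterministic dimension-free exponent rises from $2/5$ at $q=2$ to $1/2$ at $q=\infty$.

Two questions remain open. We do not know whether the double logarithm in (3.6) can be removed in every norm. We also have no matching lower bound in $\ell_p$ for $1\le p<2$.
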